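# The size of the linear programs needed to attain the conjugate gradient rate on quadratic problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper the conjugacy constraints of the sequential cutting plane algorithm are studied. The question is how many inequalities the polyhedral trust region needs before these constraints give the rate of the conjugate gradient method. Strictly convex quadratic functions of $n$ variables with condition number at most $\kappa$ are considered, with exact line searches and a fixed trust region that does not limit the step length. Let $\kappa\ge126$ and $2\sqrt\kappa\le N\le n/2$. It is proved that, when auxiliary variables are allowed, $\Theta(n\log(2+\kappa/N))$ inequalities are necessary and sufficient to guarantee that $N$ subiterations halve the objective error. Without auxiliary variables, the number needed lies between $\frac12(1+c\kappa/N)^{(n-N)/2}$ and $n(1+C\kappa/N)^{n/2}$ for absolute constants $c,C>0$. The lower bounds hold for every polytope, on problems where each linear program determines a unique direction. With the box used in the original algorithm, more than half of the error can remain after $\lfloor n/2\rfloor$ subiterations, even for $\kappa=18$.

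*Keywords:* Sequential linear programming; Conjugate directions; Trust regions; Extended formulations

## 1. Introduction

The conjugate gradient (CG) method of Hestenes and Stiefel [9] minimizes a strictly convex quadratic function of $n$ variables in at most $n$ steps. For large problems a second property matters more. If the condition number is $\kappa$, then CG halves the error in $O(\sqrt\kappa)$ steps, whereas steepest descent may need order $\kappa$ steps. In high dimensions no deterministic gradient-based method improves on the order $\sqrt\kappa$ [11].

Zoutendijk [16] observed that conjugacy can be imposed through linear equations in a direction-finding linear programming (LP) problem. Still and Westerlund use this device in the sequential cutting plane (SCP) algorithm [14,15], where each direction minimizes the linearized objective over a box, subject to conjugacy with the earlier directions. Their experiments show that the algorithm is much less effective without the conjugacy constraints. Rates for feasible conjugate direction methods have typically been stated for complete cycles, as in [2]. Such results say little about the progress made early in a cycle.

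If the box is replaced by the Euclidean ball, the SCP directions become the CG directions, but the subproblems are no longer linear. It is therefore natural to ask *how large an LP problem must be in order to keep up with CG*. This question does not seem to have been considered before.

Two lines of work are closest to it. The first concerns CG with perturbed directions [8,12]. Knyazev and Lashuk [10] showed that variable preconditioning can reduce CG to the speed of steepest descent. Their directions are picked by an adversary from a circular cone. Here the directions are dictated by an LP problem, so the slow behaviour has to be found inside each given polytope. In the second line of work, Ben-Tal and Nemirovski [1] showed that the ball can be approximated to accuracy $\eta$ by $O(n\log(2/\eta))$ inequalities with auxiliary variables, and that this order is optimal. Their lower bound concerns polytopes close to the ball. It leaves open whether a smaller LP problem of another shape could serve the algorithm equally well.

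In this paper the question is answered up to constant factors, for quadratic problems and under the assumptions of Section 2. For $\kappa\ge126$ and $2\sqrt\kappa\le N\le n/2$, halving the error in $N$ subiterations requires

$$\Theta\big(n\log(2+\kappa/N)\big)$$

inequalities. In particular, the CG rate $N=\lceil2\sqrt\kappa\rceil$ costs $\Theta(n\log\kappa)$ inequalities. Without auxiliary variables it costs $\kappa^{(1/4+o(1))n}$ inequalities, as $\kappa\to\infty$ and $\sqrt\kappa/n\to0$.

The main contribution is the lower bound, which rests on two facts. Every polytope with few facets has a facet whose sections through one point are all long. Given such a facet, a quadratic function can be constructed for which the LP solutions stay on it, far from that point.

### 1.1. Overview

The problems considered have the form

$$\min_{x\in\mathbb R^n}\ f(x)=\tfrac12(x-x^*)^TA(x-x^*),\tag{1}$$

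where $A$ is symmetric and positive definite. The ratio of its extreme eigenvalues is denoted $\operatorname{cond}(A)$. The bounds on $x$ required in [15] are taken wide enough to play no part. The relaxation variables and multipliers of [15] then vanish, and its test for reduced infeasibility is not applied.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its unit ball and $\|d\|_A^2=d^TAd$. For an iterate $x_k$, write $g_k=\nabla f(x_k)$ and $E_k=f(x_k)$.

## 2. Algorithm

One NLP iteration of the SCP algorithm is considered. It consists of a cycle of at most $n$ LP subiterations, here numbered from zero.

### 2.1. LP subiterations

The trust region is a polytope $K\subset\mathbb R^n$ with the origin in its interior. In [15] it is a box $\{d: d^L\le d\le d^U\}$. In subiteration $k$, the direction $d_k$ is an optimal solution of

$$\min\ g_k^Td\quad\text{s.t.}\quad d\in K,\qquad d_j^TH_kd=0,\quad j=0,\dots,k-1.\tag{2}$$

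The next iterate is $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is found by an exact line search. The matrix $H_0$ is symmetric and positive definite, and $H_{k+1}$ is obtained by the BFGS update. If $x_k=x^*$, the cycle stops and all later errors are taken to be zero.

In [15] the line search is restricted to $\alpha_k\le1$, and the cycle ends if $\alpha_k$ is close to one. It is assumed here that this does not happen. The assumption holds whenever $x_0$ is close enough to $x^*$, because $d_k$ lies on the boundary of $K$ and $\alpha_k\|d_k\|_A\le\sqrt{2E_0}$. Positive scalings of $K$ or of $x_0-x^*$ do not change the ratios $E_k/E_0$. The slow examples below can therefore always be scaled to satisfy the assumption.

### 2.2. Size of the trust region

A *description of size $q$* is a representation

$$K=\{d:(d,y)\in Q\text{ for some }y\},$$

where the polyhedron $Q$ is given by $q$ inequalities and any number of equations. Without auxiliary variables $y$, the smallest size is the number $m$ of facets of $K$. In general,

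$$m\le2^q\qquad\text{and}\qquad q\ge n.\tag{3}$$

These bounds are well known, see for instance [7]. Each nonempty face of $K$ lifts to a face of $Q$, which is determined by the inequalities that are tight on it. This gives the first bound. A chain of $n+1$ nonempty faces of $K$ gives strictly nested sets of tight inequalities, and hence the second.

### 2.3. Performance measure

The polytope $K$ is called *$(\kappa,N)$-efficient* if $E_N\le E_0/2$ for every problem (1) with $\operatorname{cond}(A)\le\kappa$, every starting point and every choice of optimal solutions in (2). Let $m^*$ be the smallest number of facets, and $q^*$ the smallest description size, of such a polytope in $\mathbb R^n$.

## 3. Convergence

In Theorem 2 it is shown that a nearly round trust region is efficient. Lemma 3 constructs slow problems from a facet, and Theorem 4 applies it to the box. Lemmas 5 and 6 find a suitable facet in an arbitrary polytope, which gives the lower bound in Theorem 7. Theorem 8 treats trust regions that change during the cycle. Finally, $m^*$ and $q^*$ are estimated in Theorem 9.

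The first lemma collects standard properties of conjugate directions. Let

$$V_k=\{d:d_j^TAd=0,\ j<k\}.$$

**Lemma 1.** *For each $k$ reached by the cycle, the following statements hold, also if $K$ changes between subiterations.*

(a) *$H_kd_j=Ad_j$ for $j<k$, so the feasible set of (2) is $K\cap V_k$.*

(b) *$g_k^Td=g_0^Td$ for $d\in V_k$, and $x^*-x_k\in V_k$.*

(c) *If $x_k\ne x^*$, then $g_0^Td_k<0$ and*

$$E_k-E_{k+1}=\frac{(g_0^Td_k)^2}{2\|d_k\|_A^2}.\tag{4}$$

**Proof.** Statements (a) and (b) are trivial for $k=0$. Assume that they hold for $k$ and that $x_k\neq x^*$. Since $g_k^T(x^*-x_k)=-2E_k<0$ and the origin is interior to $K$, the optimal value of (2) is negative. The line search gives $\alpha_k=-g_k^Td_k/\|d_k\|_A^2$, and (c) follows.

With $s=\alpha_kd_k$, the update is

$$H_{k+1}=H_k-\frac{H_kss^TH_k}{s^TH_ks}+\frac{Ass^TA}{s^TAs}.$$

This matrix is positive definite and maps $s$ to $As$. Both corrections vanish on $d_j$ for $j<k$, since $s^TH_kd_j=s^TAd_j=0$. Thus (a) holds for $k+1$.

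The vector $g_{k+1}-g_k=As$ is orthogonal to $V_{k+1}$. Also, $x^*-x_{k+1}\in V_k$ and $d_k^TA(x^*-x_{k+1})=-d_k^Tg_{k+1}=0$. Thus (b) holds for $k+1$. □

The next theorem is a perturbation bound for CG in the spirit of [8,12], in the form needed here.

**Theorem 2.** *Assume that $B\subset K\subset\sqrt{1+\epsilon}\,B$ and $\operatorname{cond}(A)\le\kappa$. Then, for $i\ge0$ and $N\ge1$,*

$$E_{i+N}\le\left(1+\frac{N^2}{\kappa(1+\sqrt{N\epsilon})^2}\right)^{-1}E_i.$$

*In particular, $K$ is $(\kappa,N)$-efficient if $N\ge2\sqrt\kappa$ and $\epsilon\le N/(4\kappa)$.*

**Proof.** Take $i=0$, as the general case only shifts the indices, and assume $E_N>0$. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $A$.

The affine spaces $U_k=\{u\in V_k:g_0^Tu=-1\}$, $k\le N$, are nested. By Lemma 1 they all contain $(x^*-x_N)/(2E_N)$. Let $p_k$ be the point of $U_k$ nearest the origin, and let $r_k=\|p_k\|$. Then

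$$\|p_{k+1}-p_k\|^2=r_{k+1}^2-r_k^2,\qquad r_N^2\le\frac{\|x^*-x_N\|^2}{4E_N^2}\le\frac1{2\mu E_N}.\tag{5}$$

For $k<N$, put $u_k=d_k/(-g_0^Td_k)\in U_k$. The point $p_k/r_k$ is feasible in (2), so $-g_0^Td_k\ge1/r_k$. Hence $\|u_k\|^2\le(1+\epsilon)r_k^2$ and

$$\|u_k-p_k\|^2=\|u_k\|^2-r_k^2\le\epsilon r_N^2.$$

Since $u_k^TAp_{k+1}=0$, it also holds that

$$\|u_k\|_A\le\|u_k-p_{k+1}\|_A\le\sqrt L\,\big(\|u_k-p_k\|+\|p_k-p_{k+1}\|\big).$$

Minkowski's inequality and (5) now give

$$\sum_{k<N}\|u_k\|_A^2\le Lr_N^2(\sqrt{N\epsilon}+1)^2\le\frac{\kappa(1+\sqrt{N\epsilon})^2}{2E_N}.$$

By (4), $\|u_k\|_A^2=1/(2(E_k-E_{k+1}))$. By the Cauchy–Schwarz inequality, the sum is therefore at least $N^2/(2(E_0-E_N))$. This proves the bound. Under the last two conditions of the theorem, $\sqrt\kappa(1+\sqrt{N\epsilon})\le N$. □

Next consider a facet $F=\{d\in K:a^Td=1\}$, where $a^Td\le1$ on $K$, and a point $z\in F$. For $k=0,\dots,N-1$, let $v_k$ be a longest vector in

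$$(F-z)\cap\{v_0,\dots,v_{k-1}\}^\perp.$$

Assume that these vectors are nonzero, and define

$$\omega=\sum_{k<N}\frac{\|z\|^2}{\|v_k\|^2},\qquad\beta=\|a\|\,\|z\|\ge1,\qquad\chi=\big(\beta+\sqrt{\beta^2-1}\big)^2.$$

The following lemma shows that the algorithm can be forced to choose the directions $z+v_k$.

**Lemma 3.** *For any $\tau\ge\max\{1,\omega\}$, there is a matrix $A$ with $\operatorname{cond}(A)\le9\chi\tau$ for which the following holds. There are starting points such that the first $N$ problems (2) have the unique solutions $d_k=z+v_k$, and $E_N/E_0$ is arbitrarily close to $\tau/(\tau+\omega)$.*

**Proof.** Scale $K$ so that $\|z\|=1$. Write each $x\in\mathbb R^n$ as $x=sz+v$, where $s=a^Tx$ and $v=Px\in a^\perp$, with $P=I-za^T$. Put $w=\sum_{k<N}v_k/\|v_k\|^2$. Then $\|w\|^2=\omega$ and $w^Tv_k=1$. Define $A$ by

$$x^TAx=\|v\|^2+\frac{(s-w^Tv)^2}{\tau}.\tag{6}$$

First the condition number is estimated. By the Cauchy–Schwarz inequality,

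$$s^2\le(\tau+\omega)\,x^TAx,\tag{7}$$

with equality for $v=w$ and $s=\tau+\omega$. Together with $(s-w^Tv)^2\le(1+\omega)(s^2+\|v\|^2)$, this gives

$$\frac{s^2+\|v\|^2}{1+\tau+\omega}\le x^TAx\le\frac{1+\tau+\omega}{\tau}\,(s^2+\|v\|^2).$$

The component of $z$ orthogonal to $a$ has length $c=\sqrt{1-\beta^{-2}}$. Thus $|z^Tv|\le c\|v\|$, and $\|x\|^2$ lies between $1-c$ and $1+c$ times $s^2+\|v\|^2$. As $(1+c)/(1-c)=\chi$, one obtains

$$\operatorname{cond}(A)\le\chi(1+\tau+\omega)^2/\tau\le9\chi\tau.$$

Next the directions are identified. For small $\delta>0$, choose $x_0=x^*+A^{-1}g_0$, where

$$g_0=-a-\sum_{j<N}\delta^{j+1}P^Tv_j.$$

From (6),

$$(z+v_j)^TAx=v_j^TPx\qquad\text{for all }x.\tag{8}$$

Assume that $d_j=z+v_j$ for $j<k$. Then $V_k=\{x:v_j^TPx=0,\ j<k\}$, which contains $z$ and does not depend on $\delta$. In particular, $g_k^Tz=g_0^Tz=-1$, so $x_k\ne x^*$. By Lemma 1, problem (2) amounts to maximizing

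$$a^Td+\delta^{k+1}v_k^TPd+\sum_{k<j<N}\delta^{j+1}v_j^TPd\tag{9}$$

over the polytope $K\cap V_k$.

The first term is maximal exactly on the face

$$F\cap V_k=z+\big((F-z)\cap\{v_0,\dots,v_{k-1}\}^\perp\big).$$

Since $v_k$ is a longest vector, the second term has the unique maximizer $z+v_k$ on this face. This point is therefore a vertex of $K\cap V_k$. Each of the finitely many other vertices has either a smaller first term, or the same first term and a smaller second term. Hence $z+v_k$ is the unique maximizer of (9) for all small $\delta$. By induction, a sufficiently small $\delta$ works for all $k<N$.

Finally, let $\delta\to0$. Since (7) is sharp,

$$2E_0=g_0^TA^{-1}g_0\to a^TA^{-1}a=\tau+\omega.$$

By (4) and (8), $2(E_k-E_{k+1})\to1/\|v_k\|^2$. Summing over $k<N$ gives $2E_N\to\tau$. □

The lemma applies directly to the trust region of [15].

**Theorem 4.** *Let $K$ be any box with $d^L<\mathbf 0<d^U$. Let $1\le N\le n-1$ and*

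$$h=\max\Big\{1,\ \sum_{i=n-N}^{n-1}\frac1i\Big\}.$$

*For every $\kappa\ge9h$, there are a problem with $\operatorname{cond}(A)\le\kappa$ and a starting point such that the first $N$ directions are unique and*

$$E_N>(1-9h/\kappa)E_0.$$

*Here $h=1$ if $N\le n/2$, and $h\le1+\ln n$ in all cases.*

**Proof.** Let $r$ be the smallest absolute value of a bound. After permuting and reflecting coordinates, $r=d_1^U$. Take $z=re_1$ and $a=e_1/r$, so that $\chi=1$.

The set $F-z$ contains the cube $\{0\}\times[-r,r]^{n-1}$. Any vertex of the intersection of this cube with $k$ hyperplanes through the origin has at least $n-1-k$ coordinates equal to $\pm r$. Thus $\|v_k\|^2\ge(n-1-k)r^2$ and $\omega\le h$. Apply Lemma 3 with $\tau=\kappa/9$, and note that $\tau/(\tau+\omega)>1-h/\tau$. □

For a general polytope, no particular facet is known in advance to be wide. A suitable one will be selected with the standard Gaussian measure $\gamma$. The next lemma is a Gaussian form of a known argument for sections through a centroid, see [6]. It uses Prékopa's theorem that marginals of log-concave functions are log-concave [13].

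**Lemma 5.** *Let $G\subset\mathbb R^n$ be compact and convex, with $p=\gamma(G)>0$, and let $\bar\xi=p^{-1}\int_G\xi\,d\gamma$. Then $\|\bar\xi\|^2\le2\ln(1/p)$. Furthermore, every subspace $W$ of dimension $D$, $1\le D<n$, contains a vector $v$ such that*

$$\bar\xi+v\in G\qquad\text{and}\qquad\|v\|^2\ge\frac De\,p^{2/D}.$$

**Proof.** By Jensen's inequality,

$$e^{\|\bar\xi\|^2}\le p^{-1}\int_Ge^{\bar\xi^T\xi}\,d\gamma\le p^{-1}e^{\|\bar\xi\|^2/2},$$

which is the first claim.

For $u\in W^\perp$, let $\phi(u)=\gamma_W(\{v\in W:u+v\in G\})$, where the subscript denotes standard Gaussian measure on a subspace. The function $\phi$ is log-concave, and $\int\phi\,d\gamma_{W^\perp}=p$. The probability measure $p^{-1}\phi\,d\gamma_{W^\perp}$ has mean $\bar u$, the orthogonal projection of $\bar\xi$ onto $W^\perp$. Apply Jensen's inequality first to the concave function $\ln\phi$ and then to the convex function $t\ln t$. This gives

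$$\ln\phi(\bar u)\ge p^{-1}\int\phi\ln\phi\,d\gamma_{W^\perp}\ge\ln p.$$

Let $R$ be the largest distance from $\bar\xi$ to a point of $G\cap(\bar\xi+W)$. The density of $\gamma_W$ is at most $(2\pi)^{-D/2}$, and a $D$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/D)^{D/2}$. Hence $p\le\phi(\bar u)\le(eR^2/D)^{D/2}$. □

It is known that polytopes with few facets have long sections, see for instance [4]. What is needed here is a version in which the sections lie in a single facet and pass through a point that is not much farther from the origin than the hyperplane of that facet.

**Lemma 6.** *Let $K$ have $m$ facets, and let $1\le N\le n/2$. There are a facet $F=\{d\in K:a^Td=1\}$ and a point $z\in F$ with $\|a\|\,\|z\|\le2$ such that every subspace $W\subset a^\perp$ of dimension at least $n-N$ contains a vector $v\in F-z$ with*

$$\frac{\|z\|^2}{\|v\|^2}\le220\left((2m)^{2/(n-N)}-1\right).$$

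**Proof.** Write $K=\{d:a_l^Td\le1,\ l=1,\dots,m\}$, and scale it so that $\max_l\|a_l\|=\|a_1\|=1$. The closed convex cones

$$C_l=\{x:a_l^Tx\ge a_i^Tx\text{ for all }i\}$$

cover $\mathbb R^n$. If $x\in C_l$ and $a_l^Tx>0$, then $x/(a_l^Tx)$ lies on facet $l$.

Put $\Lambda=\min\{n,\ln2m\}$ and $\sigma=(18\Lambda)^{-1/2}$. By Markov's inequality, the ball $\|\xi\|^2\le2n$ has Gaussian measure at least $1/2$. Thus, for some $l$, the compact convex set

$$G=\{\xi:\|\xi\|^2\le2n,\ a_1+\sigma\xi\in C_l\}$$

has measure at least $1/(2m)$. Its Gaussian centroid $\bar\xi$ belongs to $G$. Together with Lemma 5, this gives $\|\bar\xi\|^2\le2\Lambda$, that is, $\sigma\|\bar\xi\|\le1/3$.

Let $a=a_l$ and $b=a_1+\sigma\bar\xi$. Since $b\in C_l$,

$$a^Tb\ge a_1^Tb\ge\tfrac23,\qquad\|b\|\le\tfrac43.$$

Hence $z=b/(a^Tb)$ lies on facet $l$, and $\|a\|\,\|z\|\le2$.

Put $D=n-N$ and $\theta=2\ln(2m)/D$. Let $W\subset a^\perp$ have dimension at least $D$. Lemma 5, applied to a $D$-dimensional subspace of $W$, gives $v'\in W$ with $b+\sigma v'\in C_l$ and $\|v'\|^2\ge(D/e)e^{-\theta}$. As $a^Tv'=0$, the vector $v=\sigma v'/(a^Tb)$ belongs to $F-z$, and

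$$\frac{\|z\|^2}{\|v\|^2}=\frac{\|b\|^2}{\sigma^2\|v'\|^2}\le32e\,\frac\Lambda D\,e^\theta.$$

Since $\Lambda\le2D$ and $\Lambda\le\theta D/2$,

$$\frac1{1-e^{-\theta}}\le1+\frac1\theta\le\frac{5D}{2\Lambda}.$$

Consequently, $\|z\|^2/\|v\|^2\le80e\,(e^\theta-1)$, and $80e<220$. □

The lower bound for an arbitrary trust region can now be proved.

**Theorem 7.** *Let $\kappa\ge126$ and $1\le N\le n/2$. Assume that $K$ has $m$ facets, where*

$$m\le\frac12\left(1+\frac{\kappa}{28000N}\right)^{(n-N)/2}.$$

*Then there are a problem with $\operatorname{cond}(A)\le\kappa$ and a starting point such that the first $N$ directions are unique and $E_N>E_0/2$.*

**Proof.** Take $F$ and $z$ from Lemma 6. Then $\chi\le(2+\sqrt3)^2<14$. For $k<N$, the subspace $a^\perp\cap\{v_0,\dots,v_{k-1}\}^\perp$ has dimension at least $n-N$. Thus all $v_k$ are nonzero, and

$$\omega\le220N\left((2m)^{2/(n-N)}-1\right)\le\frac{220\,\kappa}{28000}<\frac\kappa{126}.$$

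Apply Lemma 3 with $\tau=\kappa/126$. Then $\operatorname{cond}(A)\le\kappa$ and $\tau/(\tau+\omega)>1/2$. □

The problems in Theorem 7 are tailored to one facet of a fixed polytope. The next theorem shows that, when $\kappa/N$ is large, small LP problems also fail for most rotations of one simple problem, even if the trust region is switched during the cycle.

**Theorem 8.** *Let $M$ trust region descriptions of size at most $q$ be given. In each subiteration, let one of them be selected by any rule and scaled by any positive factor. Assume that the LP solver returns a vertex of the feasible set in the variables $(d,y)$.*

*Let $\kappa\ge1$ and $1\le N\le n/2$. For a unit vector $z$, let $A=I-(1-1/\kappa)zz^T$, and let $x_0-x^*$ be a nonzero multiple of $z$. Then $E_N>E_0/2$ for all $z$ outside a subset of the unit sphere of normalized measure at most*

$$M\,2^q\left(\frac{4eN}{\kappa}\right)^{(n-N)/2}.$$

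**Proof.** A vertex of the intersection of $Q$ with $k$ hyperplanes lies on a face of $Q$ of dimension at most $k$. The projection of that face to the $d$-space spans a linear subspace of dimension at most $k+1$, and this subspace is unchanged by scaling. Hence there is a family of at most $M2^q$ subspaces of dimension $N$, independent of $z$, whose union contains $d_0,\dots,d_{N-1}$.

By [5, Lemma 2.2], the projection of a uniformly random unit vector onto a fixed $D$-dimensional subspace has squared length at most $\lambda D/n$ with probability at most $(e\lambda)^{D/2}$. Use this with $D=n-N\ge n/2$, and put $\delta^2=2N/\kappa$. It follows that, outside a set of the stated measure, $z$ has distance greater than $\delta$ from every subspace in the family. For such $z$ and $k<N$,

$$\|d_k\|_A^2\ge\|d_k\|^2-(z^Td_k)^2>\delta^2\|d_k\|^2.$$

If $x_0-x^*=tz$, then $g_0=tz/\kappa$ and $2E_0=t^2/\kappa$. Now (4) gives

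$$E_k-E_{k+1}<\frac{E_0}{\kappa\delta^2}=\frac{E_0}{2N},$$

and summation completes the proof. □

Note that CG solves these problems in one step. Note also that some limit on $M$ is necessary. If all rotations of a cube were allowed, one of its vertices could be aligned with the CG direction in each subiteration.

The main result now follows. It uses the theorem of Ben-Tal and Nemirovski [1] that, for $0<\eta\le1$, there is a polytope $K$ with $B\subset K\subset(1+\eta)B$ that has a description with $O(n\ln(2/\eta))$ inequalities and auxiliary variables.

**Theorem 9.** *Let $\kappa\ge126$ and $2\sqrt\kappa\le N\le n/2$. Then*

$$\frac12\left(1+\frac\kappa{28000N}\right)^{(n-N)/2}\le m^*\le n\left(1+\frac{2700\,\kappa}N\right)^{n/2},$$

*and, for an absolute constant $C$,*

$$\frac n{23}\log_2\left(2+\frac\kappa N\right)\le q^*\le Cn\log_2\left(2+\frac\kappa N\right).$$

**Proof.** Write $t=\kappa/N$. The lower bound on $m^*$ follows from Theorem 7. If an efficient polytope has a description of size $q$, then Theorem 7 and (3) give

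$$2^{q+1}\ge(1+t/28000)^{n/4}.\tag{10}$$

Using $q\ge n$, one obtains

$$\log_2(2+t)\le15+\log_2(1+t/28000)\le15+\frac{4(q+1)}n\le\frac{23q}n.$$

For the upper bounds, put $\epsilon=1/(4t)$. By Theorem 2, it suffices to find $K$ with $B\subset K\subset\sqrt{1+\epsilon}\,B$. The construction of [1] with $\eta=\min\{1,\epsilon/3\}$ has this property, and it gives the bound on $q^*$.

It remains to bound $m^*$ from above. For $0<\eta\le1$, the unit sphere of $\mathbb R^s$ has an $\eta$-net with at most $(3/\eta)^s$ points, by the usual volume argument. Taking one inequality $a^Td\le1$ for each net point $a$ gives a polytope between $B$ and $(1-\eta^2/2)^{-1}B$.

If $\epsilon\le8$, take $s=n$ and $\eta^2=\epsilon/(1+\epsilon)$. Then $(1-\eta^2/2)^{-2}\le1+\epsilon$, and the number of facets is at most

$$(9+9/\epsilon)^{n/2}\le(324t)^{n/2}.$$

If $\epsilon>8$, let $J=\lfloor\epsilon/4\rfloor$, so that $\epsilon/8\le J\le n$. Divide the coordinates into $J$ blocks, each of dimension at most $2n/J\le64nt$. Use $\eta=1$ in each block, and let $K$ be the product of the resulting polytopes. Then $B\subset K\subset2\sqrt J\,B$ and $4J\le\epsilon$. The number of facets is at most

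$$n\,3^{64nt}\le n\,(e^{142t})^{n/2}.$$

Here $t<1/32$, and on this interval $e^{142t}\le1+2700t$ by convexity. □

## 4. Examples

The examples below are evaluated in closed form. No computer experiments were made.

### 4.1. Results with the box

Let $n-1$ be a power of two, $K=[-1,1]^n$ and $a=z=e_1$. In Lemma 3, the vectors $v_0,\dots,v_{n-2}$ can be taken as the columns of the Sylvester–Hadamard matrix of order $n-1$, each preceded by a zero. Then $w=e_2$, $\omega=1$ and

$$A=\begin{pmatrix}1/\tau&-1/\tau\\-1/\tau&1+1/\tau\end{pmatrix}\oplus I_{n-2}.$$

As $\delta\to0$, the errors satisfy

$$\frac{E_k}{E_0}\to1-\frac{k}{(n-1)(\tau+1)},\qquad 0\le k\le n-1.$$

Table 1 gives two cases, which hold in every such dimension $n\ge3$. For $\tau=100$, about 99% of the error is still present when the last subiteration begins. CG needs at most three steps, since $A$ has only three distinct eigenvalues.

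**Table 1.** Limiting fraction of the error that remains with the box.

| $\tau$ | $\operatorname{cond}(A)$ | After $(n-1)/2$ subiterations | After $n-1$ subiterations |
|---|---|---|---|
| 1 | 6.85 | 0.750 | 0.500 |
| 100 | 102.03 | 0.995 | 0.990 |

If instead $B\subset K\subset\sqrt{1.05}\,B$, Theorem 2 shows that every 21 subiterations halve the error of both problems. Such a trust region has a description of size $O(n)$.

### 4.2. Results without conjugate directions

Without conjugacy constraints, every step is a cycle of length one. Take a trust region with $B\subset K\subset2B$ and a description of size $O(n)$. By Theorem 2 with $N=1$, each step divides the error by at least $1+1/(8\kappa)$. Thus $\lceil8\kappa\rceil$ steps halve it.

With conjugacy constraints, inequality (10) holds for every efficient polytope whenever $\kappa\ge126$ and $N\le n/2$. It gives

$$N\ge2^{-4(q+1)/n}\,\frac{\kappa}{28000}.$$

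Hence any trust region of size $O(n)$ needs $\Omega(\min\{n,\kappa\})$ subiterations in the worst case. For $\kappa\le n$, the best worst-case order available at this size is therefore the same with and without conjugacy constraints.

This does not conflict with the experiments in [15]. A complete cycle ends at the minimizer of a quadratic function, and this can be decisive when $n$ is small.

## 5. Conclusions

In this paper, the size of the LP subproblems needed to accelerate the SCP algorithm on strictly convex quadratic problems has been determined up to constant factors. The box gives finite termination, but it may make almost no progress until the last subiteration. For $\kappa\ge126$ and $\lceil2\sqrt\kappa\rceil\le n/2$, the CG rate is attained with $\Theta(n\log\kappa)$ inequalities, and no fixed trust region of smaller order attains it.

The constants have not been optimized, and the lower bounds concern the first halving of the error. The upper bounds have been proved for unconstrained quadratic problems in exact arithmetic. The number of inequalities also does not determine the cost of solving an LP problem, and the descriptions in [1] become ill-conditioned at high accuracy [3]. Numerical work is needed to decide whether a rounder trust region pays off on large constrained problems.

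## References

[1] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193–205.

[2] M.J. Best, A feasible conjugate-direction method to solve linearly constrained minimization problems, Journal of Optimization Theory and Applications 16 (1975) 25–38.

[3] J. Bondar, S.A. Vavasis, On the exponential circuit imbalance of the Ben-Tal Nemirovski approximation, arXiv:2608.12550, 2026.

[4] B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, Inventiones Mathematicae 94 (1988) 479–504.

[5] S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures and Algorithms 22 (2003) 60–65.

[6] M. Fradelizi, Sections of convex bodies through their centroid, Archiv der Mathematik 69 (1997) 515–522.

[7] M.X. Goemans, Smallest compact formulation for the permutahedron, Mathematical Programming 153 (2015) 5–11.

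[8] G.H. Golub, Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, SIAM Journal on Scientific Computing 21 (1999) 1305–1320.

[9] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, Journal of Research of the National Bureau of Standards 49 (1952) 409–436.

[10] A.V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM Journal on Matrix Analysis and Applications 29 (2007) 1267–1280.

[11] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[12] Y. Notay, Flexible conjugate gradients, SIAM Journal on Scientific Computing 22 (2000) 1444–1460.

[13] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973) 335–343.

[14] C. Still, T. Westerlund, A sequential cutting plane algorithm for solving convex NLP problems, European Journal of Operational Research 173 (2006) 444–464.

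[15] C. Still, T. Westerlund, A linear programming-based optimization algorithm for solving nonlinear programming problems, European Journal of Operational Research 200 (2010) 658–670.

[16] G. Zoutendijk, Methods of Feasible Directions, Elsevier, Amsterdam, 1960.
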